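# On the Limits of Distributed Bilevel Optimization with a Polyak–Łojasiewicz Objective: An Exact Accuracy Threshold and the Cost of Crossing It

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tak and Baranwal conjectured that linear convergence of distributed bilevel optimization survives when strong convexity of the global objective is weakened to the Polyak–Łojasiewicz (PL) inequality. We show that no algorithm has such a guarantee with constants polynomial in the dimension, and we determine what can be achieved instead. Let the objective be $L$-smooth and $\mu$-PL with $\mu<L$, and let the lower level be smooth and convex. Suppose that a solution lies within distance $R$ of the start, and that its value exceeds the unconstrained minimum by at most $\Delta$. The threshold for the objective error is then exactly

$$\frac{LR^2}{2}-\frac{L+\mu}{4}\left(R-\sqrt{\frac{2(L-\mu)\Delta}{L(L+\mu)}}\right)_+^2 .$$

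Any larger error is reached, at any positive lower-level tolerance, by stochastic gradient aggregation on a lifted vector field, with a dimension-free iteration bound. Any smaller error requires exponentially many queries in the dimension $d$ once that tolerance is small. For $\Delta=0$, a known lower level and exact oracles, an error $\varepsilon$ below the threshold costs $\big((L-\mu)R^2/(4\varepsilon)\big)^{(d-1)/2}$ queries, up to a factor polynomial in $d$, $L/\mu$ and $L/(L-\mu)$.

## I. INTRODUCTION AND RELATED WORK

Consider $n$ agents on an undirected network who wish to solve

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x):=\sum_{i=1}^n f_i(\mathbf x)\quad\text{such that}\quad \mathbf x\in\mathcal C:=\operatorname{argmin} g,\qquad g:=\sum_{i=1}^n g_i. \tag{1}$$

Agent $i$ samples gradients of $f_i$ and $g_i$ and exchanges messages with its neighbors. The formulation covers linearly constrained problems and the selection of one solution of a rank-deficient regression [1], [2].

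Tak and Baranwal [1] apply gradient tracking to $g+\lambda f$, in a scheme called Bilevel Distributed Aggregated Stochastic Gradient (BDASG). They state linear convergence to a neighborhood of the solution when $f$ is strongly convex and $g$ is convex, with no convexity required of the local functions. They conjecture that the algorithm can be extended to the case where $f$ only satisfies the PL inequality.

The single-level theory makes this plausible. Under the PL inequality, gradient descent converges linearly [3], and so does stochastic gradient tracking, up to a noise floor [4]. The corresponding constrained theory, however, assumes a PL-type inequality for the constrained problem itself [3].

The closest earlier work is that of Xiao and Chen [5]. Their Example 1 is a PL function that loses the PL property on the solution set of a convex quadratic, and they also show that sums of PL functions need not be PL. These examples obstruct the usual analysis, but they give no lower bound for general algorithms and no best attainable error. For convex $f$ and $g$, Zhang et al. [6] obtain near-optimal rates under the solution concept used below. For nonconvex problems, Cao et al. [7] bound the cost of finding stationary points.

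**Contributions**: Let $R$ bound the norm of a solution $\mathbf x^*$, and let $\Delta$ bound $f(\mathbf x^*)-\min f$. Define

$$R_\Delta:=\sqrt{\frac{2(L-\mu)\Delta}{L(L+\mu)}},\qquad \mathcal E(\rho):=\frac{L\rho^2}{2}-\frac{L+\mu}{4}(\rho-R_\Delta)_+^2 . \tag{2}$$

For $L$-smooth, $\mu$-PL objectives with $\mu<L$ and smooth convex lower levels, we prove the following.

1. A lifted form of BDASG converges linearly, up to a noise floor, to a nearly feasible point whose error bound is arbitrarily close to $\mathcal E(R)$. It uses $L,\mu,R,\Delta$ and needs no local convexity (Theorem 1).
2. Every error below $\mathcal E(R)$, at a small enough lower-level tolerance, requires $e^{\Omega(d)}$ queries from any randomized algorithm. So does coming within distance $\rho$ of $\mathbf x^*$ for any fixed $\rho<R$, even when $g$ is a rank-one quadratic (Theorem 2).
3. With $g$ known and exact oracles, error $\mathcal E(\rho)$ costs about $(R/\rho)^{d-1}$ queries. The base of this exponential is exact for $\Delta=0$, and is correct within a factor of two for all $\Delta$ (Theorem 3).

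Several of the tools are classical. We use the envelopes of Moreau and Lasry–Lions [8], whose curvature bounds and use as nonconvex surrogates are discussed in [9]. The lower bound follows the hidden-perturbation method of Nemirovsky and Yudin [10]. The network analysis follows the three-error scheme of Pu and Nedić [11]. Covering a convex surface by projecting points from a sphere goes back to Dudley [12]. The new ingredients are the monotone lifting and a family of PL functions that meets its guarantee exactly.

**Mathematical Notations**: Norms are Euclidean, $t_+=\max\{t,0\}$, and $\Pi_K$ is the projection onto a closed convex set $K$. The unconstrained minimum values are $f_{\min}$ and $g_{\min}$. If a matrix $W$ has rows $\mathbf w_1,\dots,\mathbf w_n$, their mean is $\bar{\mathbf w}$, and $W^\dagger$ has rows $\mathbf w_i-\bar{\mathbf w}$.

## II. PRELIMINARIES AND PROBLEM FORMULATION

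This section fixes the problem class and records two lemmas about smooth PL functions.

**Definition 1 (Smoothness, PL inequality, monotonicity).** A function $f$ is *$L$-smooth* if $\nabla f$ is $L$-Lipschitz. It is *$\mu$-PL* if $\|\nabla f(\mathbf x)\|^2\ge2\mu(f(\mathbf x)-f_{\min})$ for all $\mathbf x$. A map $V$ is *$m$-strongly monotone* if $\langle V(\mathbf w)-V(\mathbf w'),\mathbf w-\mathbf w'\rangle\ge m\|\mathbf w-\mathbf w'\|^2$ for all $\mathbf w,\mathbf w'$.

**Definition 2 (Approximate solution [6]).** A point $\hat{\mathbf x}$ is an *$(\varepsilon,\delta)$-solution* of (1) if $f(\hat{\mathbf x})-f(\mathbf x^*)\le\varepsilon$ and $g(\hat{\mathbf x})-g_{\min}\le\delta$.

**Assumption 1.** The function $f$ is $L$-smooth and $\mu$-PL, with $0<\mu<L$. The function $g$ is convex and $L_g$-smooth.

**Assumption 2.** Problem (1) has a solution $\mathbf x^*$ with $\|\mathbf x^*\|\le R$ and $f(\mathbf x^*)-f_{\min}\le\Delta$, where $R>0$ and $\Delta\ge0$. We write $P:=\sqrt{2L(\Delta+LR^2)}$.

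**Remark 1.** The parameter $\Delta$ measures the conflict between the two levels. For $\Delta=0$ they share a minimizer, and $\mathcal E(R)=(L-\mu)R^2/4$. Once $R_\Delta\ge R$, we have $\mathcal E(R)=LR^2/2$. That error is available without the PL inequality, by minimizing the convex function $f+\frac L2\|\cdot\|^2$ over $\mathcal C$. In all cases $\mathcal E'(\rho)\ge(L-\mu)\rho/2$, so

$$\mathcal E(\rho)-\mathcal E(\rho')\ge\tfrac{L-\mu}{4}(\rho^2-\rho'^2),\qquad 0\le\rho'\le\rho. \tag{3}$$

**Assumption 3.** Each $f_i$ and $g_i$ is $\ell$-smooth. Given all earlier iterations, each sampled gradient $\tilde\nabla f_i$ or $\tilde\nabla g_i$ is unbiased and has mean squared error at most $\zeta^2$. The mixing matrix $A=[a_{ij}]$ is symmetric, doubly stochastic and supported on the network, and $\tau:=1-\|A-\frac1n\mathbf 1\mathbf 1^\top\|_2>0$.

**Remark 2.** Algorithms may use all the constants above. Replacing $f$ by $(f-f_{\min})/L$ divides $\mu,\Delta,P$ and $\mathcal E$ by $L$ and leaves $R_\Delta$ unchanged. We say that $f$ is *normalized* when $L=1$ and $f_{\min}=0$.

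**Lemma 1.** If $f$ is $1$-smooth and nonnegative, then $\|\nabla f\|^2\le2f$, and $\sqrt{2f}$ is $1$-Lipschitz.

*Proof:* Smoothness gives $0\le f(\mathbf x-\nabla f(\mathbf x))\le f(\mathbf x)-\frac12\|\nabla f(\mathbf x)\|^2$. Using it again, $2f(\mathbf y)\le(\sqrt{2f(\mathbf x)}+\|\mathbf y-\mathbf x\|)^2$. ∎

For normalized $f$ and $0<s<1$, define the upper envelope

$$f^s(\mathbf x):=\max_{\mathbf z}\Big\{f(\mathbf z)-\frac1{2s}\|\mathbf z-\mathbf x\|^2\Big\},\qquad f^0:=f .$$

**Lemma 2.** Let $f$ be normalized and $\mu$-PL, and let $0\le s<1$. Then

$$(1-s)f^s\le f\le(1-\mu s)f^s. \tag{4}$$

Moreover, if $\mathbf z=\mathbf x+s\nabla f(\mathbf z)$, then for all $\mathbf y$,

$$f^s(\mathbf y)\ge f^s(\mathbf x)+\langle\nabla f(\mathbf z),\mathbf y-\mathbf x\rangle-\frac{\|\mathbf y-\mathbf x\|^2}{2(1+s)}. \tag{5}$$

*Proof:* The case $s=0$ is immediate, so let $s>0$. For $b\ge0$ and $0<\kappa\le1$,

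$$\max_{t\ge0}\Big\{\frac12(b+\sqrt\kappa\,t)^2-\frac{t^2}{2s}\Big\}=\frac{b^2}{2(1-\kappa s)}. \tag{6}$$

Lemma 1 and (6), with $b=\sqrt{2f(\mathbf x)}$ and $\kappa=1$, give the left inequality in (4).

For the right inequality we may assume $f(\mathbf x)>0$. Follow the ascent flow $\dot{\mathbf z}=\nabla f(\mathbf z)$ from $\mathbf x$; this reverses the usual path-length argument for PL functions [3]. The speed stays at least $\sqrt{2\mu f(\mathbf x)}$, so the path has infinite length. Along it, $\sqrt{2f}$ has derivative $\|\nabla f\|^2/\sqrt{2f}\ge\sqrt\mu\,\|\dot{\mathbf z}\|$. Hence for every $t\ge0$, some $\mathbf z$ with $\|\mathbf z-\mathbf x\|\le t$ has $\sqrt{2f(\mathbf z)}\ge b+\sqrt\mu\,t$. Now apply (6) with $\kappa=\mu$.

For (5), put $\mathbf q=\nabla f(\mathbf z)$ and $\mathbf v=(\mathbf y-\mathbf x)/(1+s)$. The problem defining $f^s(\mathbf x)$ is strongly concave and $\mathbf z$ is stationary for it, so $f^s(\mathbf x)=f(\mathbf z)-\frac s2\|\mathbf q\|^2$. Since $\mathbf z+\mathbf v-\mathbf y=s(\mathbf q-\mathbf v)$,

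$$f^s(\mathbf y)\ge f(\mathbf z+\mathbf v)-\tfrac s2\|\mathbf q-\mathbf v\|^2\ge f^s(\mathbf x)+(1+s)\langle\mathbf q,\mathbf v\rangle-\tfrac{1+s}2\|\mathbf v\|^2,$$

which is (5). ∎

## III. MAIN RESULTS

By Lemma 2, the envelope $f^s$ is closer to convex than $f$ is, and a bound on $f^s$ gives a better bound on $f$. Our algorithm minimizes a convexified envelope while tracking the inner maximizer $\mathbf z$ as a second variable.

Given a center $\mathbf x_0$, a radius $\rho>0$ and $\eta\in(0,1]$, set

$$\omega:=\max\{\eta,\min\{1,R_\Delta/\rho\}\},\qquad s:=\frac{1-\omega}{1+\omega},\qquad c:=\frac{1+\omega}2+\eta, \tag{7}$$

$$V(\mathbf x,\mathbf z):=\big(\nabla f(\mathbf z)+cL(\mathbf x-\mathbf x_0),\ \ L(\mathbf z-\mathbf x)-s\nabla f(\mathbf z)\big). \tag{8}$$

Note that $\omega(1+s)=1-s$ and $c=\frac1{1+s}+\eta\le2$. On the network we take $\mathbf x_0=\mathbf 0$, $\rho=R$ and $\lambda>0$, and give agent $i$ the field

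$$v_i(\mathbf x,\mathbf z):=\Big(\nabla g_i(\mathbf x)+\lambda\nabla f_i(\mathbf z)+\tfrac{\lambda cL}{n}\mathbf x,\ \ \tfrac{\lambda L}{n}(\mathbf z-\mathbf x)-\lambda s\nabla f_i(\mathbf z)\Big).$$

Let $\mathbf w_i=(\mathbf x_i,\mathbf z_i)$, and let $\mathbf h_i(k)$ be $v_i(\mathbf w_i(k))$ computed from one fresh sample of each gradient.

> **Algorithm 1: Lifted BDASG**
>
> 1. Each agent sets $\mathbf w_i(0)=\mathbf 0$ and $\mathbf y_i(0)=\mathbf h_i(0)$.
> 2. For $k=0,1,2,\dots$:
>    - $\mathbf w_i(k+1)=\sum_j a_{ij}\mathbf w_j(k)-\alpha\mathbf y_i(k)$
>    - $\mathbf y_i(k+1)=\sum_j a_{ij}\mathbf y_j(k)+\mathbf h_i(k+1)-\mathbf h_i(k)$

The recursion is that of [1], and only the field has changed. We first show that the averaged field is strongly monotone and that its zero nearly attains $\mathcal E(R)$. We then prove that $\mathcal E(R)$ cannot be improved, and finally find the cost of smaller errors.

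**Attaining the Threshold**: The next two lemmas hold for every center and radius.

**Lemma 3.** Under Assumption 1, $V$ is $3L$-Lipschitz and $(\eta L/4)$-strongly monotone.

*Proof:* Normalize $f$. Let $\mathbf x,\mathbf z$ denote the differences of two arguments and $\mathbf q$ the difference of the two gradients, so that $\|\mathbf q\|\le\|\mathbf z\|$. The two blocks of $V$ change by at most $2\|\mathbf x\|+\|\mathbf z\|$ and $\|\mathbf x\|+2\|\mathbf z\|$. This gives the Lipschitz bound.

The inner product in Definition 1 equals

$$\langle\mathbf x-s\mathbf z,\mathbf q\rangle+c\|\mathbf x\|^2+\|\mathbf z\|^2-\langle\mathbf x,\mathbf z\rangle .$$

Its first term is at least $-\frac12\|\mathbf x-s\mathbf z\|^2-\frac12\|\mathbf z\|^2$. The whole expression is therefore at least

$$\big(\tfrac\omega2+\eta\big)\|\mathbf x\|^2-(1-s)\langle\mathbf x,\mathbf z\rangle+\tfrac{1-s^2}2\|\mathbf z\|^2=\tfrac\omega2\|\mathbf x-(1+s)\mathbf z\|^2+\eta\|\mathbf x\|^2 .$$

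The claim follows from $\omega\ge\eta$ and $\|\mathbf x\|^2+\|\mathbf z\|^2\le3\|\mathbf x\|^2+2\|\mathbf x-(1+s)\mathbf z\|^2$. ∎

**Lemma 4.** Let Assumption 1 hold, and let $\psi:\mathbb R^d\to[0,\infty]$ be convex. Let $\mathbf y$ satisfy $\psi(\mathbf y)=0$, $\|\mathbf y-\mathbf x_0\|\le\rho$ and $f(\mathbf y)-f_{\min}\le\Delta$. If $-V(\mathbf x,\mathbf z)\in\partial\psi(\mathbf x)\times\{\mathbf 0\}$, then

$$f(\mathbf x)-f(\mathbf y)\le\mathcal E(\rho)+\eta L\rho^2,\qquad\psi(\mathbf x)\le\Delta/\eta+L\rho^2 .$$

*Proof:* Normalize $f$. The second block of the hypothesis reads $\mathbf z=\mathbf x+s\nabla f(\mathbf z)$, so (5) holds. Add to it the two relations

$$0\ge\psi(\mathbf x)-\langle\nabla f(\mathbf z)+c(\mathbf x-\mathbf x_0),\mathbf y-\mathbf x\rangle,$$

$$\tfrac c2\|\mathbf y-\mathbf x_0\|^2\ge c\langle\mathbf x-\mathbf x_0,\mathbf y-\mathbf x\rangle+\tfrac c2\|\mathbf y-\mathbf x\|^2 .$$

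Using $c\ge1/(1+s)$ and then (4), we obtain

$$f^s(\mathbf x)+\psi(\mathbf x)\le f^s(\mathbf y)+\frac c2\rho^2\le\frac{f(\mathbf y)}{1-s}+\frac c2\rho^2 .$$

This bounds $\psi(\mathbf x)$, because $f^s\ge0$, $1-s\ge\eta$ and $c\le2$.

Next drop $\psi$, multiply by $1-\mu s$, and use (4) again:

$$\begin{aligned}f(\mathbf x)-f(\mathbf y)&\le\frac{(1-\mu)s}{1-s}\Delta+\frac{1-\mu s}{2(1+s)}\rho^2+\frac\eta2\rho^2\\&=\frac{1-\mu}4\rho^2+\frac{1+\mu}4\Big[R_\Delta^2\Big(\frac1\omega-1\Big)+\omega\rho^2\Big]+\frac\eta2\rho^2 .\end{aligned}$$

If $R_\Delta\ge\rho$, then $\omega=1$ and the bracket equals $\rho^2$. Otherwise $R_\Delta/\rho\le\omega\le R_\Delta/\rho+\eta$, and the bracket is at most $2R_\Delta\rho-R_\Delta^2+\eta\rho^2$. In both cases it is at most $\rho^2-(\rho-R_\Delta)_+^2+\eta\rho^2$. Comparison with (2) finishes the proof. ∎

Put

$$m:=\frac{\lambda\eta L}{4n},\quad M:=\ell+\lambda(2\ell+3L),\quad\bar\zeta:=(1+2\lambda)\zeta,\quad H^2:=\frac1n\sum_i\mathbb E\|\mathbf h_i(0)\|^2 .$$

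Each $v_i$ is $M$-Lipschitz, and $\mathbf h_i(k)$ has mean squared error at most $\bar\zeta^2$. By Lemma 3 and convexity of $g$, the average $\bar v=\frac1n[(\nabla g,\mathbf 0)+\lambda V]$ is $m$-strongly monotone.

For $0<\alpha\le m/M^2$, the map $\mathbf w\mapsto\mathbf w-\alpha\bar v(\mathbf w)$ is thus a contraction, with factor $\sqrt{1-2\alpha m+\alpha^2M^2}\le1-\alpha m/2$. In particular, $\bar v$ has a unique zero $\mathbf w_\circ=(\mathbf x_\circ,\mathbf z_\circ)$.

**Lemma 5.** Let Assumptions 1–3 hold and let $0<\alpha\le m\tau^2/(30M^2)$. Then Algorithm 1 satisfies

$$\frac1n\sum_i\mathbb E\|\mathbf w_i(k)-\mathbf w_\circ\|^2\le\frac{2H^2}{m^2}\Big(1-\frac{\alpha m}4\Big)^k+\frac{868\,\alpha\bar\zeta^2}{m\tau^3}. \tag{9}$$

*Proof:* Let $W,Y$ have rows $\mathbf w_i,\mathbf y_i$. At iteration $k$ define

$$e_1=\mathbb E\|\bar{\mathbf w}-\mathbf w_\circ\|^2,\qquad e_2=\tfrac1n\mathbb E\|W^\dagger\|_F^2,\qquad e_3=\tfrac1n\mathbb E\|Y^\dagger\|_F^2,$$

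and mark the next iteration by $+$. The left side of (9) is $e_1+e_2$. We repeatedly use $((1-\theta)a+b)^2\le(1-\theta)a^2+b^2/\theta$ for $\theta\in(0,1]$.

By induction, $\bar{\mathbf y}=\bar{\mathbf h}$. Hence $\bar{\mathbf y}$ is the sum of $\bar v(\bar{\mathbf w})$, a term determined by $W$ with mean square at most $M^2e_2$, and conditionally centered noise. This and $W^{\dagger+}=AW^\dagger-\alpha Y^\dagger$ give

$$e_1^+\le\Big(1-\frac{\alpha m}2\Big)e_1+\frac{2\alpha M^2}{m}e_2+\alpha^2\bar\zeta^2,\qquad e_2^+\le(1-\tau)e_2+\frac{\alpha^2}\tau e_3 .$$

Since $W^+-W=(A-I)W^\dagger-\alpha Y$, Minkowski's inequality gives

$$\sqrt{e_3^+}\le(1-\tau)\sqrt{e_3}+M\Big[2\sqrt{e_2}+\alpha\big(\sqrt{e_3}+M\sqrt{e_1}+M\sqrt{e_2}+\bar\zeta\big)\Big]+2\bar\zeta .$$

As $\alpha M\le\tau^2/30$, the right side is at most $(1-\frac\tau2)\sqrt{e_3}+\alpha M^2\sqrt{e_1}+3M\sqrt{e_2}+3\bar\zeta$. Therefore

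$$e_3^+\le\Big(1-\frac\tau2\Big)e_3+\frac6\tau\big(\alpha^2M^4e_1+9M^2e_2+9\bar\zeta^2\big).$$

Let $U=e_1+e_2+4\alpha^2e_3/\tau^2$. In the resulting bound for $U^+$, the three summands of $U$ have coefficients

$$1-\frac{\alpha m}2+\frac{24\alpha^4M^4}{\tau^3},\qquad1-\tau+\frac{2\alpha M^2}m+\frac{216\alpha^2M^2}{\tau^3},\qquad1-\frac\tau4 .$$

Each is at most $1-\alpha m/4$ under the step-size bound. Thus $U^+\le(1-\alpha m/4)U+217\alpha^2\bar\zeta^2/\tau^3$.

At $k=0$ we have $\|\mathbf w_\circ\|\le\|\bar v(\mathbf 0)\|/m\le H/m$, $e_2=0$ and $e_3\le H^2$, so $U\le2H^2/m^2$. Iterating proves (9). ∎

**Theorem 1.** Let Assumptions 1–3 hold, and let $0<\varepsilon\le LR^2$ and $\delta>0$. Choose

$$\eta=\frac{\varepsilon}{2LR^2},\qquad\lambda=\frac{\delta}{4(\Delta/\eta+LR^2)},\qquad\varepsilon_0=\min\Big\{\frac\varepsilon{4P},\sqrt{\frac\delta{2L_g}}\Big\}.$$

Then every point within $\varepsilon_0$ of $\mathbf x_\circ$ is an $(\mathcal E(R)+\varepsilon,\delta)$-solution. With a suitable constant step size, $\bar{\mathbf x}(k)$ is such a solution with probability at least $0.9$ after

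$$k=O\Big(\Big[\frac{M^2}{m^2\tau^2}+\frac{\bar\zeta^2}{m^2\tau^3\varepsilon_0^2}\Big]\ln\Big(2+\frac H{m\varepsilon_0}\Big)\Big)$$

iterations. The implied constant is absolute, so $d$ does not appear in the bound.

*Proof:* Apply Lemma 4 with $\psi=(g-g_{\min})/\lambda$ and $\mathbf y=\mathbf x^*$. It shows that $\mathbf x_\circ$ is an $(\mathcal E(R)+\varepsilon/2,\delta/4)$-solution.

By Lemma 1, $\|\nabla f(\mathbf x_\circ)\|\le P$. A move of length at most $\varepsilon_0$ therefore raises $f$ by at most $P\varepsilon_0+L\varepsilon_0^2/2\le\varepsilon/2$. By Lemma 1 applied to $(g-g_{\min})/L_g$, it raises $\sqrt{g-g_{\min}}$ by at most $\sqrt\delta/2$. This proves the first claim.

Take the largest $\alpha$ allowed by Lemma 5 for which the last term of (9) is at most $\varepsilon_0^2/20$. The first term is at most $\varepsilon_0^2/20$ after the stated number of iterations. Markov's inequality completes the proof. ∎

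**The Threshold Cannot Be Improved**: Write $\mathbf x=(\mathbf p,r)\in\mathbb R^{d-1}\times\mathbb R$. The following construction gives the exact smoothness and PL constants.

**Lemma 6.** Let $0<\mu<1$, $\nu=\mu/(1-\mu)$ and $r_0\in\mathbb R$. Let $\phi:\mathbb R^{d-1}\to[0,\infty)$ be such that $\frac14\|\cdot\|^2-\phi$ is convex. Define

$$G(\mathbf p,r):=\Big[\frac\nu2(r+r_0)_+^2-\phi(\mathbf p)\Big]_+,\qquad f(\mathbf x):=\min_{\mathbf y}\Big\{G(\mathbf y)+\frac12\|\mathbf x-\mathbf y\|^2\Big\}. \tag{10}$$

Then $f$ is $1$-smooth and $\mu$-PL, $f_{\min}=0$, and $f$ and $G$ have the same zeros.

*Proof:* The function $G+\frac14\|\cdot\|^2$ is a maximum of two convex functions, so $\Phi=G+\frac12\|\cdot\|^2$ is $\frac12$-strongly convex. The minimizer $\mathbf y(\mathbf x)$ in (10) is therefore unique and equals $\nabla\Phi^*(\mathbf x)$, where $\Phi^*$ is the convex conjugate. It satisfies

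$$\langle\mathbf y(\mathbf x)-\mathbf y(\mathbf x'),\mathbf x-\mathbf x'\rangle\ge\tfrac12\|\mathbf y(\mathbf x)-\mathbf y(\mathbf x')\|^2 .$$

Since $f=\frac12\|\cdot\|^2-\Phi^*$, we have $\nabla f(\mathbf x)=\mathbf x-\mathbf y(\mathbf x)$. Expanding the square shows that this map is $1$-Lipschitz. The claims about zeros and $f_{\min}$ follow from $G\ge0$ and $G(\mathbf p,-r_0)=0$.

For the PL inequality, write $\mathbf y(\mathbf x)=(\mathbf p',r')$ and $\mathbf q=\nabla f(\mathbf x)$. If $G(\mathbf p',r')>0$, stationarity in $r'$ shows that the last coordinate of $\mathbf q$ is $\nu(r'+r_0)_+$. Since $\phi\ge0$, this gives $G(\mathbf p',r')\le\|\mathbf q\|^2/(2\nu)$. The same bound is trivial if $G(\mathbf p',r')=0$. Hence

$$f(\mathbf x)=G(\mathbf p',r')+\tfrac12\|\mathbf q\|^2\le\Big(\frac1{2\nu}+\frac12\Big)\|\mathbf q\|^2=\frac{\|\mathbf q\|^2}{2\mu}.\qquad∎$$

Below, a *query* returns the exact value and gradient of $f$ at any point, feasible or not. The algorithm may be randomized, knows $g$, and has unlimited computation.

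**Theorem 2.** Let $d\ge2$, $0<\mu<L$, $\Delta\ge0$ and $0<\rho<R$, and put $\gamma:=\min\{\rho,R_\Delta\}$. For every algorithm making at most $T$ queries, there is an instance satisfying Assumptions 1–2 with the following property. Whenever $\varepsilon+P\sqrt{2\delta/L_g}<\mathcal E(\rho)$, the output is an $(\varepsilon,\delta)$-solution with probability at most

$$(T+1)\Big(\frac{\rho+\gamma}{R+\gamma}\Big)^{d-1}. \tag{11}$$

If $\Delta=0$, one may take $g=\frac{L_g}2r^2$. The solution is then unique, and (11) also bounds the probability that the output lies within distance $\rho$ of it.

*Proof:* We work with $L=1$. Set

$$b=\rho+\gamma,\qquad\beta=\sqrt{2\nu}\,\gamma,\qquad r_0=\beta+\frac b{\sqrt{2\nu}} .$$

Let $\mathcal C=\{(\mathbf p,0):\|\mathbf p\|\le R\}$ and $g=\frac{L_g}2\operatorname{dist}(\cdot,\mathcal C)^2$. For $\|\mathbf u\|\le R+\gamma$, let $G_{\mathbf u}$ and $f_{\mathbf u}$ be given by (10) with

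$$\phi_{\mathbf u}(\mathbf p)=\tfrac14(b-\|\mathbf p-\mathbf u\|)_+^2 .$$

*The instances are admissible.* The function $t\mapsto\frac14t^2-\frac14(b-t)_+^2$ has derivative $\frac12\max\{t,b\}$, so it is convex and increasing. Composing it with $\|\mathbf p-\mathbf u\|$ and adding an affine function shows that $\frac14\|\cdot\|^2-\phi_{\mathbf u}$ is convex. Lemma 6 now gives Assumption 1.

By the choice of $r_0$, $G_{\mathbf u}(\mathbf u,-\beta)=0$. The point $(R\mathbf u/(R+\gamma),0)\in\mathcal C$ is at squared distance at most $\gamma^2+\beta^2$ from $(\mathbf u,-\beta)$. Hence

$$\min_{\mathcal C}f_{\mathbf u}\le\Delta':=\frac{\gamma^2+\beta^2}2=\frac{(1+\mu)\gamma^2}{2(1-\mu)}\le\Delta, \tag{12}$$

and Assumption 2 holds.

*The instances agree outside a cylinder.* Let $F(\mathbf p,r):=\frac\mu2(r+r_0)_+^2$, which equals $\min_{r'}\{\frac\nu2(r'+r_0)_+^2+\frac12(r-r')^2\}$. We claim that

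$$f_{\mathbf u}(\mathbf p,r)=F(\mathbf p,r)\quad\text{whenever }\|\mathbf p-\mathbf u\|\ge b. \tag{13}$$

Restricting (10) to $\mathbf y=(\mathbf p,r')$ gives $f_{\mathbf u}\le F$. For the reverse inequality, the triangle inequality gives $\phi_{\mathbf u}(\mathbf p')\le\frac14\|\mathbf p'-\mathbf p\|^2$. So the objective in (10) at any $(\mathbf p',r')$ is at least $\frac\nu2(r'+r_0)_+^2+\frac12(r-r')^2$.

*Points outside the cylinder are not solutions.* We have $\frac\mu2r_0^2=\frac{1-\mu}4\big(\rho+\frac{1+\mu}{1-\mu}\gamma\big)^2$, and therefore

$$\frac\mu2r_0^2-\Delta'=\frac{1-\mu}4\rho^2+\frac{1+\mu}4(2\gamma\rho-\gamma^2)=\mathcal E(\rho). \tag{14}$$

In particular $\frac\mu2r_0^2\le\Delta+R^2$, which gives $\mu r_0\le P$. Suppose that $\|\mathbf p-\mathbf u\|>b$ and $g(\mathbf p,r)\le\delta$, so that $|r|\le\sqrt{2\delta/L_g}$. By (12)–(14) and convexity of $F$,

$$f_{\mathbf u}(\mathbf p,r)-\min_{\mathcal C}f_{\mathbf u}\ge\frac\mu2r_0^2+\mu r_0r-\Delta'\ge\mathcal E(\rho)-P\sqrt{2\delta/L_g}>\varepsilon .$$

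*The cylinder is hard to find.* Draw $\mathbf u$ uniformly from the ball of radius $R+\gamma$ in $\mathbb R^{d-1}$. Fix the random seed of the algorithm and answer its queries using $F$. Its queries and its output form at most $T+1$ points that do not depend on $\mathbf u$.

By comparison of volumes, each point lies in the cylinder $\|\mathbf p-\mathbf u\|\le b$ with probability at most $(b/(R+\gamma))^{d-1}$. If none does, then by (13) the run on $f_{\mathbf u}$ is identical, and its output lies outside the cylinder. Averaging over the seed, we find a fixed $\mathbf u$ for which the output lies in the cylinder with probability at most (11).

Finally, let $\Delta=0$, so that $\gamma=\beta=0$ and $b=\rho$. Then $G_{\mathbf u}(\mathbf p,0)=0$ only at $\mathbf p=\mathbf u$. Thus $(\mathbf u,0)$ is the unique minimizer of $f_{\mathbf u}$ on the hyperplane $r=0$, and the argument applies unchanged to $g=\frac{L_g}2r^2$. Points outside the cylinder are farther than $\rho$ from this solution. ∎

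**Remark 3.** Take $f_i=f/n$ and $g_i=g/n$. A distributed method in which each agent evaluates $k$ gradients of $f_i$ then makes at most $nk$ queries. Since $\mathcal E$ is continuous, Theorems 1 and 2 show that $\mathcal E(R)$ is the exact threshold.

Theorem 2 also rules out the guarantee conjectured in [1]. Suppose that $\mathbb E\|\bar{\mathbf x}(k)-\mathbf x^*\|\le D\theta^k+B$ held for a fixed $B<R$, with $n$, $D$ and $1/(1-\theta)$ polynomial in $d$. Fix $\rho\in(B,R)$. By Markov's inequality, polynomially many queries would reach distance $\rho$ with constant probability, contradicting (11) for large $d$.

**The Cost of Crossing the Threshold**: By (3), every error in $(0,\mathcal E(R))$ equals $\mathcal E(\rho)$ for a unique $\rho\in(0,R)$. Let $N(\rho)$ be the least number of queries with which some algorithm returns an $(\mathcal E(\rho),0)$-solution with probability at least $1/2$ on every instance satisfying Assumptions 1–2.

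Put $K:=\mathcal C\cap\{\|\mathbf x\|\le R\}$. The next lemma confines the search to the boundary $\partial K$ in $\mathbb R^d$. It uses the known connectedness of the minimizers of a PL function (see [13] for the $C^\infty$ case), whose proof we include.

**Lemma 7.** Let Assumptions 1–2 hold with $f$ normalized, and suppose that no solution of (1) lies on $\partial K$. Then $f(\mathbf x^*)=0$. Moreover, the iterates $\mathbf x^{k+1}=\mathbf x^k-\nabla f(\mathbf x^k)$ from $\mathbf x^0=\mathbf 0$ satisfy

$$f(\Pi_K\mathbf x^k)\le2R^2(1-\mu)^k/\mu^2 .$$

*Proof:* From any start, smoothness and the PL inequality give $f(\mathbf x^k)\le(1-\mu)^kf(\mathbf x^0)$. Summing the step lengths with Lemma 1, the iterates converge to a point $\pi(\mathbf x^0)\in S:=\operatorname{argmin}f$, and

$$\|\mathbf x^k-\pi(\mathbf x^0)\|\le\tfrac2\mu\sqrt{2f(\mathbf x^0)}\,(1-\mu)^{k/2}. \tag{15}$$

The convergence is locally uniform, so $\pi$ is continuous. It fixes $S$, and hence $S=\pi(\mathbb R^d)$ is connected.

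By hypothesis, $\mathbf x^*$ is interior to $K$. Thus $\nabla f(\mathbf x^*)=\mathbf 0$ and $\mathbf x^*\in S$. Any point of $S\cap\partial K$ would solve (1), so connectedness forces $S\subset K$. Projection onto $K$ therefore does not increase the distance to $\pi(\mathbf 0)$. The bound follows from (15), Lemma 1 and $\sqrt{2f(\mathbf 0)}\le R$. ∎

**Theorem 3.** Let $d\ge2$, $0<\rho<R$, $\gamma=\min\{\rho,R_\Delta\}$ and $\eta=(L-\mu)/(8Ld)$. With an absolute implied constant,

$$\frac12\Big(\frac{R+\gamma}{\rho+\gamma}\Big)^{d-1}\le N(\rho)+1\le O\Big(\frac d{\eta^2}\ln\Big(\frac{1+\Delta/(L\rho^2)}\eta\Big)\Big(\frac R\rho\Big)^{d-1}+\frac L\mu\ln\frac{3LR}{\mu\rho}\Big).$$

In particular, for $\Delta=0$ and $\varepsilon=\mathcal E(\rho)$, the quantity $N(\rho)+1$ equals

$$\Big(\frac{(L-\mu)R^2}{4\varepsilon}\Big)^{(d-1)/2}$$

up to a factor that is polynomial in $d$, $L/\mu$ and $L/(L-\mu)$ and independent of $\varepsilon$.

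*Proof:* For the lower bound, apply Theorem 2 with $\varepsilon=\mathcal E(\rho)$, $\delta=0$ and a radius slightly larger than $\rho$. Then let that radius decrease to $\rho$.

For the upper bound, normalize $f$. Put $\rho_1=\rho/\sqrt{1+1/d}$ and $\theta=\arcsin(\rho_1/R)$. The algorithm builds candidates in $K$ and returns the one with the least value of $f$.

The first candidate is $\Pi_K\mathbf x^k$ from Lemma 7, with $k=1+\lceil\frac2\mu\ln\frac{3R}{\mu\rho}\rceil$. If no solution lies on $\partial K$, its error is at most $(1-\mu)\rho^2/4\le\mathcal E(\rho)$. From now on, assume that some solution $\mathbf y$ lies on $\partial K$.

*Choosing centers.* Draw $J=\lceil\pi d(R/\rho_1)^{d-1}\rceil$ independent uniform points $\mathbf v$ on the sphere of radius $R\cos\theta$ about the origin. Use each $\mathbf x_0=\Pi_K\mathbf v$ as a center. Note that $J=O(d(R/\rho)^{d-1})$.

An outer normal ray of $K$ at $\mathbf y$ meets the sphere of radius $R$ at a point $\mathbf v^*$ with $\Pi_K\mathbf v^*=\mathbf y$. If the angle between $\mathbf v$ and $\mathbf v^*$ is at most $\theta$, then

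$$\|\mathbf x_0-\mathbf y\|\le\|\mathbf v-\mathbf v^*\|\le R\sin\theta=\rho_1 .$$

This event has probability

$$\frac{\int_0^\theta\sin^{d-2}t\,dt}{\int_0^\pi\sin^{d-2}t\,dt}\ge\frac1\pi\int_0^\theta\sin^{d-2}t\cos t\,dt\ge\frac{(\rho_1/R)^{d-1}}{\pi d}.$$

So with probability at least $1-1/e$, some center lies within $\rho_1$ of $\mathbf y$.

*Solving at a center.* For each center, form $V$ from (7)–(8) with radius $\rho_1$. Starting at $\mathbf w_0=(\mathbf x_0,\mathbf x_0)$, iterate

$$\mathbf w\leftarrow\Pi_{K\times\mathbb R^d}\big(\mathbf w-\tfrac\eta{36}V(\mathbf w)\big).$$

Stop after $\lceil288\eta^{-2}\ln(12Q^2/(\eta\rho_1)^2)\rceil$ steps, where $Q=\sqrt{2\Delta}+2\rho_1$. The first block $\hat{\mathbf x}$ of the result is the candidate.

By Lemma 3, this iteration contracts with factor $\sqrt{1-\eta^2/144}$. Its fixed point $\mathbf w_\infty=(\mathbf x_\infty,\mathbf z_\infty)$ satisfies the inclusion in Lemma 4, with $\psi$ the indicator function of $K$. For a center within $\rho_1$ of $\mathbf y$, that lemma gives

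$$f(\mathbf x_\infty)-f(\mathbf y)\le\mathcal E(\rho_1)+\eta\rho_1^2 .$$

Lemma 1 then bounds both $\|\nabla f(\mathbf x_0)\|$ and $\|\nabla f(\mathbf x_\infty)\|$ by $Q$. Since $\langle V(\mathbf w_\infty),\mathbf w_0-\mathbf w_\infty\rangle\ge0$, strong monotonicity yields

$$\|\mathbf w_0-\mathbf w_\infty\|\le4\|V(\mathbf w_0)\|/\eta\le6Q/\eta .$$

The chosen number of steps therefore ensures $\|\hat{\mathbf x}-\mathbf x_\infty\|\le\eta\rho_1^2/(2Q)$, and so $f(\hat{\mathbf x})\le f(\mathbf x_\infty)+\eta\rho_1^2$. By (3),

$$f(\hat{\mathbf x})-f(\mathbf y)\le\mathcal E(\rho_1)+2\eta\rho_1^2=\mathcal E(\rho_1)+\tfrac{1-\mu}4(\rho^2-\rho_1^2)\le\mathcal E(\rho).$$

Counting queries gives the upper bound. For $\Delta=0$, substitute $\rho^2=4\varepsilon/(L-\mu)$ and use $\ln(R/\rho)\le(R/\rho)^{d-1}$. ∎

## IV. WORKED EXAMPLES

The examples below are exact calculations, and no simulations were run. We take $L=1$, $\Delta=0$, identical agents and exact gradients. From a common start, the original BDASG is then gradient descent on $g+\lambda f$ with step $\alpha/n$.

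**Failure in the Plane**: Take the instance of Theorem 2 with $d=2$, $g=r^2/2$ and $u=R>\rho$. By (13), both gradients have first coordinate zero on the line $p=0$. Started at the origin, BDASG never leaves this line. It stays at distance at least $R$ from the unique solution, for every $\alpha$ and $\lambda$.

**The Original Algorithm Misses the Threshold**: Apply Lemma 6 with $d=2$, $\mu=3/5$, $r_0=0$ and $\phi(p)=p^2/4$. Then $G=q_+$, where $q=(3r_+^2-p^2)/4$. Put $\mathbf y=(\sqrt3,1)$ and $\mathbf e=(-\frac12,\frac{\sqrt3}2)$, so that $q(\mathbf y)=0$ and $\nabla q(\mathbf y)=\sqrt3\,\mathbf e$.

For $0\le t\le\sqrt3$, we have $G\ge tq/\sqrt3$, with equality at $\mathbf y$. The convex function $tq/\sqrt3+\frac12\|\cdot-\mathbf y-t\mathbf e\|^2$ is stationary at $\mathbf y$. Hence $f(\mathbf y+t\mathbf e)=t^2/2$ and $\nabla f(\mathbf y+t\mathbf e)=t\mathbf e$.

Let $g(\mathbf x)=\frac12(\langle\mathbf e,\mathbf x\rangle-\sqrt3)^2$, and start at $\mathbf y+\sqrt3\,\mathbf e$. The solution $(-\sqrt3,1)$ has value $0$ and lies at distance $R=3$ from the start, so the threshold is $0.9$. For $\alpha\le n/(1+\lambda)$, BDASG stays on the segment above and converges to $t=\sqrt3/(1+\lambda)$. Its limiting error tends to $1.5$ as $\lambda\to0$. With the origin moved to the starting point, Theorem 1 guarantees $0.9+\varepsilon$ for the lifted algorithm.

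**Size of the Jump**: Let $\mu=0.9$ and $d=101$. The threshold is $R^2/40$. By Theorem 3, finding a feasible point with half this error requires at least $2^{49}-1$ queries.

## V. CONCLUSIONS

For every $\mu<L$, a PL objective does not allow the solution of (1) to be located with polynomially many queries. It does allow the objective error to be brought arbitrarily close to $\mathcal E(R)$, and gradient aggregation on a lifted field achieves this at a linear rate, up to the noise floor. When the two levels share a minimizer and $g$ is known, the cost of every smaller error is determined up to polynomial factors.

Two questions remain open. For $\Delta>0$, the bases of the exponentials in Theorem 3 differ by a factor of up to two. Also, our hard instances have Lipschitz gradients but are not twice differentiable. Smoother PL functions are more rigid [13], and their threshold may be lower.
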